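# The best degree normalization for spectral community detection in dense heterogeneous networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for community detection rescale the adjacency or modularity matrix by a function of the degrees, usually a power or an affine function. In this article, we find the best such function for the dense degree-corrected stochastic block model. It is an explicit quadratic polynomial, and its phase transition has a closed form. Below this transition, no eigenvector of any degree-normalized matrix is correlated with the classes. We then show that this transition exceeds the Kesten–Stigum threshold by a factor smaller than $\sqrt{\pi/2}\approx1.253$, whatever the degree distribution. The constant is sharp, and the factor is $1$ only for homogeneous graphs. In contrast, optimally tuned powers and affine functions can lose an arbitrarily large factor. Finally, above the transition, every normalization is matched or beaten by a quadratic one, simultaneously for nodes of all degrees.

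## 1. Introduction and Motivations

In the dense degree-corrected stochastic block model (DCSBM) [1, 2], node $i$ carries a weight $q_i$ and a class $\kappa_i$. It is joined to node $j$ with probability $q_iq_j(1+M_{\kappa_i\kappa_j}/\sqrt n)$. Tiomoko Ali and Couillet [1] analyzed in this model the matrices
$$\mathbf L_\alpha\propto \mathbf D^{-\alpha}\Big[\mathbf A-\frac{\mathbf d\mathbf d^{\sf T}}{2m}\Big]\mathbf D^{-\alpha},$$
where $\mathbf A$ is the adjacency matrix, $\mathbf d$ the vector of degrees, $\mathbf D$ the associated diagonal matrix and $m$ the number of edges. They characterized by a fixed point equation the signal level $\tau^\alpha$ at which an informative eigenvalue leaves the bulk, and selected the exponent $\alpha_{\rm opt}$ that minimizes it.

Nothing in the model singles out powers. We therefore ask: *which function of the degrees is the best, and how much does one lose by using a degree normalization at all?*

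Earlier comparisons of normalizations concern parametric families. Powers are compared in [3, 4]. The regularized Laplacian [5] and the Bethe Hessian [6] are affine in the degrees, and their parameter is tuned for sparse graphs in [7]. In principal component analysis, optimal weights are known when the noise level depends on the sample only [8], and row and column scalings are used to equalize general variance profiles [9]. The difficulty here is that the edge variance $q_iq_j(1-q_iq_j)$ is not a product, so that no scaling makes it constant.

Another line of work reweights each entry separately. Guionnet, Ko, Krzakala and Zdeborová [10] identified the relevant Kesten–Stigum threshold $\tau_{\rm KS}$. For block variance profiles, it is reached by an entrywise transform proposed in [11] and analyzed in [12, 13]. Lower bounds are given in [14]. These works observe that plain and entrywise whitened spectral methods are suboptimal. To our knowledge, the best diagonal scaling and its distance to $\tau_{\rm KS}$ have not been determined.

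Let $\mu$ be the law of the weights. Our findings are the following.

- The smallest threshold among all degree normalizations is $\tau_\star$, where
$$\frac1{\tau_\star^{2}}=\max_{-1<t<1}F(t),\qquad F(t)=\int\frac{(1-t^2)\,q^2}{(1-tq)^2}\,\mu(dq).\tag{1}$$
It is attained by a quadratic polynomial of the degrees (Theorems 1 and 2).
- For every $\mu$, $\tau_{\rm KS}\le\tau_\star<\sqrt{\pi/2}\,\tau_{\rm KS}$, and both constants are sharp (Theorem 3).
- The ratio $\tau^{\alpha_{\rm opt}}/\tau_\star$ is unbounded, already for power laws of exponent $3$. The corresponding ratio for the best affine normalization is also unbounded (Theorem 4).
- At every signal level, quadratic normalizations give the least noisy eigenvectors (Theorem 5).

*Notations:* Vectors and matrices are in boldface, and $\mathcal D(\cdot)$ builds a diagonal matrix. We write $\Omega$ for the support of $\mu$, $q_-$ and $q_+$ for its extreme points, and $\langle f\rangle=\int f\,d\mu$. The letter $q$ also denotes the identity function on $\Omega$. Error terms are meant in Euclidean or operator norm, and limits in $n$ are almost sure.

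## 2. Preliminaries

We work in the regime of [1].

**Assumption 1.** The number $K$ of classes and the symmetric matrix $\mathbf M\in\mathbb R^{K\times K}$ are fixed. The class proportions converge to $\mathbf c=(c_a)_{a\le K}$, with $c_a>0$. The $q_i$ are i.i.d., independent of the classes, with law $\mu$ compactly supported in $(0,1)$. Given weights and classes, the edges are independent, and $A_{ii}=0$.

By [1, Lemma 1], $\hat q_i=d_i/\sqrt{2m}$ satisfies $\max_i|\hat q_i-q_i|\to0$. A function of the degrees is thus asymptotically a function of the weights.

We call *normalization* a triple $(w,v,\theta)$, with $w>0$ and $v$ real continuous functions on $\Omega$ and $\theta\in\mathbb R$. Its matrix is
$$\mathbf L=\hat{\mathbf W}^{-\frac12}\big(\mathbf B_\theta-\hat{\mathbf V}\big)\hat{\mathbf W}^{-\frac12},\qquad \mathbf B_\theta=\frac1{\sqrt n}\Big[\mathbf A-\theta\frac{\mathbf d\mathbf d^{\sf T}}{2m}\Big].$$
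Here $\hat{\mathbf W}$ and $\hat{\mathbf V}$ are any diagonal matrices, possibly computed from the graph, within $o(1)$ of $\mathbf W=\mathcal D(w(q_i))$ and $\mathbf V=\mathcal D(v(q_i))$. This covers the usual choices:

- $\mathbf L_\alpha$ corresponds to $(q^{2\alpha},0,1)$;
- regularized Laplacians, with regularizer of order $n$, have $w$ affine and $v=\theta=0$;
- Bethe Hessians, with parameter of order $\sqrt n$, have $w=1$, $v$ affine and $\theta=0$, up to a scalar factor.

We denote by $(\lambda_j,\mathbf u_j)$ orthonormal eigenpairs of $\mathbf L$ and set $\boldsymbol\xi_j=\hat{\mathbf W}^{-1/2}\mathbf u_j$.

The signal is described by the decomposition
$$\mathbf M_0\equiv(\mathbf I-\mathbf 1\mathbf c^{\sf T})\mathbf M(\mathbf I-\mathbf c\mathbf 1^{\sf T})=\sum_{k=1}^{K-1}\ell_k\,\boldsymbol\sigma^k(\boldsymbol\sigma^k)^{\sf T},$$
where $\boldsymbol\sigma^0=\mathbf 1$ and $\sum_ac_a\sigma_a^j\sigma^k_a=\delta_{jk}$ for $0\le j,k<K$. The nonzero $\ell_k$ are the nonzero eigenvalues of the matrix $\bar{\mathbf M}$ of [1]. For $\phi\in C(\Omega)$, let
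$$\mathbf x_k[\phi]=n^{-1/2}\big(\phi(q_i)\,\sigma^k_{\kappa_i}\big)_{i\le n}.$$
For $k\ge1$, $\mathbf x_k[\phi]^{\sf T}\boldsymbol\xi_j$ measures the correlation of an eigenvector with the $k$-th class contrast, after an arbitrary degree correction $\phi$.

The noise is described by the operator $Sf(q)=\int qq'(1-qq')f(q')\mu(dq')=q\langle qf\rangle-q^2\langle q^2f\rangle$ and by the equation
$$\frac1{g_z}=v+zw-Sg_z,\qquad \Im g_z<0\quad(z\in\mathbb C^+).\tag{2}$$
By [15, Theorem 2.1], applied to $-wg_z$, this equation has a unique bounded solution on $\Omega$. Moreover $w(q)g_z(q)=\int(z-\lambda)^{-1}\pi_q(d\lambda)$ for probability measures $\pi_q$ carried by a common compact interval. Since $Sg_z$ is a polynomial, $g_z$ is continuous in $q$. We call *bulk* the support $\mathcal S$ of $\int\pi_q\,\mu(dq)$, and we set
$$b(z)=\langle q^2g_z\rangle .$$

The next result extends the resolvent computations of [1] to all normalizations.

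**Proposition 1.** *Let $\mathbf R_z=\sum_j(z-\lambda_j)^{-1}\boldsymbol\xi_j\boldsymbol\xi_j^{\sf T}$. For $z\in\mathbb C^+$, $\phi,\psi\in C(\Omega)$, $0\le j<K$ and $1\le k<K$,*
$$\mathbf x_j[\psi]^{\sf T}\mathbf R_z\mathbf x_k[\phi]\to\delta_{jk}\Big(\langle\psi\phi g_z\rangle+\frac{\ell_k\langle q\psi g_z\rangle\langle q\phi g_z\rangle}{1-\ell_kb(z)}\Big).\tag{3}$$

Informative eigenvalues outside the bulk therefore sit at the real solutions of $\ell_kb(\rho)=1$. We define the *threshold* of a normalization by
$$\frac1{\tau(w,v)}=\sup\big\{|b(\rho)|:\ \rho<\min\mathcal S\ \text{ or }\ \rho>\max\mathcal S\big\}.$$
When $v=0$, uniqueness in (2) shows that the $\pi_q$ are symmetric and that $b$ is odd, and we write $\tau(w)$. For $w=q^{2\alpha}$, $-b$ is the function $E_2^\alpha$ of [1], so that $\tau(q^{2\alpha})=\tau^\alpha$.

## 3. Main Results

Assumption 1 is in force throughout.

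### 3.1. Eigenvalues

We begin with a barrier common to all normalizations. It concerns the whole spectrum, including the interior of the bulk.

**Theorem 1 (Barrier).** *Every normalization satisfies $\tau(w,v)\ge\tau_\star$. If $|\ell_k|<\tau_\star$, then for every real $\phi\in C(\Omega)$ the measure $\sum_j(\mathbf x_k[\phi]^{\sf T}\boldsymbol\xi_j)^2\delta_{\lambda_j}$ converges weakly to a measure with bounded density. In particular,*
$$\max_{j\le n}|\mathbf x_k[\phi]^{\sf T}\boldsymbol\xi_j|\to0 .$$

It is pointed out in [1] that $\mathbf L_\alpha$ may have isolated eigenvalues unrelated to the classes. These are avoided by taking $\theta=0$ and discarding the largest eigenvalue.

**Proposition 2 (Isolated eigenvalues).** *Let $v=0$ and $\theta=0$. The largest eigenvalue of $\mathbf L$ tends to infinity. Let $\rho>\max\mathcal S$ satisfy $|\ell_k|b(\rho)\ne1$ for all $k$. Then, for all large $n$, $\mathbf L$ has exactly $1+\#\{k:\ell_kb(\rho)>1\}$ eigenvalues above $\rho$ and $\#\{k:\ell_kb(\rho)<-1\}$ eigenvalues below $-\rho$.*

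**Theorem 2 (Optimal normalization).** *Let $t$ be a maximizer in (1), and let*
$$w_\star(q)=\frac1{\tau_\star}\Big[\frac{(1-tq)^2}{1-t^2}+\gamma q-q^2\Big],\qquad\gamma=\frac{\langle q(1-tq)^{-2}\rangle}{\langle q^2(1-tq)^{-2}\rangle}.\tag{4}$$
*Then $w_\star>0$ on $[0,1]$. For $w=w_\star$ and $v=0$, the bulk has extreme points $\pm1$, and $\tau(w_\star)=\tau_\star$. Conversely, if $\tau(w)=\tau_\star$, then $w$ is proportional on $\Omega$ to (4) for some maximizer $t$.*

Thus, apart from its largest eigenvalue, the matrix of $(w_\star,0,0)$ has one limiting eigenvalue outside $[-1,1]$ for each $k$ with $|\ell_k|>\tau_\star$, and no other. By (3), these eigenvalues are informative. The resulting method requires neither $\mathbf M$ nor the solution of a fixed point equation.

**Algorithm 1 (Quadratic normalization).**

1. Compute the $\hat q_i$ and their empirical law $\hat\mu$.
2. Maximize (1) with $\hat\mu$ in place of $\mu$, and form the corresponding polynomial $\hat w$ in (4).
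3. Let $\hat{\mathbf W}=\mathcal D(\hat w(\hat q_i))$ and $\mathbf L=n^{-1/2}\hat{\mathbf W}^{-1/2}\mathbf A\hat{\mathbf W}^{-1/2}$.
4. Discard the largest eigenvalue. Return the other $\boldsymbol\xi_j$ with $|\lambda_j|>1+\delta$, for a small fixed $\delta>0$.

**Remark 1 (Two weights).** If $\mu$ has two atoms, every $w$ is proportional on $\Omega$ to a power, so (4) gives $\alpha_{\rm opt}$ directly. For the example $\mu=\frac34\delta_{0.1}+\frac14\delta_{0.5}$ of [1], we find $t\approx0.477$, $\tau_\star\approx3.34$ and $w_\star(0.5)/w_\star(0.1)\approx1.257$. Hence $\alpha_{\rm opt}\approx0.071$, in agreement with the value $0.07$ reported there. The threshold plotted in [1] is higher, about $3.7$, probably because it is evaluated numerically near a singularity of $b$.

**Remark 2 (Small weights).** If $\mu$ is rescaled towards $0$, then $w_\star$ becomes proportional to $q+\langle q^2\rangle/\langle q\rangle$ at leading order. This is the Laplacian regularized by $\sum_id_i^2/\sum_id_i$, which matches the choice made at the transition in [7].

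### 3.2. Application 1: The price of a degree normalization

The Fisher information carried by a pair of nodes with weights $q,q'$ is proportional to
$$T(q,q')=\frac{qq'}{1-qq'}.$$
In our model, the threshold of [10–14] reads $\tau_{\rm KS}=\|T\|^{-1/2}$, where $T$ acts as an integral operator on $L^2(\mu)$.

**Theorem 3 (Sharp price).** *For every $\mu$,*
$$\tau_{\rm KS}\le\tau_\star<\sqrt{\frac\pi2}\;\tau_{\rm KS},\qquad\text{and}\qquad\tau_\star\le\frac{\tau_{\rm KS}}{\sqrt{1-q_+^4}}.$$
*The equality $\tau_\star=\tau_{\rm KS}$ holds if and only if $\mu$ is a Dirac mass. If $\mu$ is uniform on $[\epsilon,1-\epsilon]$ and $\epsilon\to0$, then $\tau_\star\to1/\sqrt2$ and $\tau_{\rm KS}\to1/\sqrt\pi$. Hence $\sqrt{\pi/2}$ cannot be lowered.*

For two symmetric classes, this compares Algorithm 1 with all procedures, efficient or not.

**Corollary 1.** *Let the labels $s_i$ be i.i.d. uniform signs, and let $M_{\kappa_i\kappa_j}=\ell s_is_j$.*

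1. *If $|\ell|\ge\sqrt{\pi/2}\,\tau_{\rm KS}$ and $\delta$ is small enough, Algorithm 1 eventually returns one vector, whose correlation with $\mathbf s$ stays bounded away from zero. If $\ell=0$, it eventually returns none.*
2. *If $|\ell|<\tau_{\rm KS}$, no test distinguishes the model from $\ell=0$ with vanishing errors, and $\mathbb E(\hat{\mathbf s}^{\sf T}\mathbf s/n)^2\to0$ for every estimator $\hat{\mathbf s}$ with $\|\hat{\mathbf s}\|^2\le n$. This holds even if the $q_i$ are known.*

**Remark 3 (Hardy spaces).** The number $\|T\|$ is the squared norm of the embedding of the Hardy space $H^2$ into $L^2(q^2\mu)$. The number $F(t)$ is the squared norm of the image of the normalized Szegő kernel at $t$. Once Theorems 1 and 2 are known, comparing the two thresholds is thus an instance of the *reproducing kernel thesis*. For general measures on the disc, Petermichl, Treil and Wick [16] obtained the constant $2e$, and Wulan and Xu [17] recently obtained the optimal constant $e$. This would give the factor $\sqrt e\approx1.65$. Our proof shows that the optimal constant is $\pi/2$ for measures on a diameter, tested along that diameter. For Lebesgue measure, the resulting bound is the Fejér–Riesz inequality.

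No such guarantee holds for the classical families, even after tuning.

**Theorem 4 (Powers and affine functions).** *There is an absolute constant $c>0$ such that the following hold for all small $\epsilon$.*

1. *If $\mu$ has density proportional to $q^{-3}$ on $[\epsilon,\frac12]$, then $\inf_{\alpha\in\mathbb R}\tau^\alpha\ge c\sqrt{\log(1/\epsilon)}\;\tau_\star$.*
2. *If $\mu=\epsilon\,\delta_{1-\epsilon}+\epsilon^{2/3}\delta_{1-2\epsilon}+(1-\epsilon-\epsilon^{2/3})\delta_{1/2}$, then $\tau(w,v)\ge c\,\epsilon^{-1/6}\tau_\star$ for all affine $w$ and $v$.*

### 3.3. Eigenvectors

We now turn to signals above the transition. Say that a normalization *isolates* $\ell_k$ at $\rho$ if $\rho\in\mathbb R\setminus\mathcal S$, $\ell_kb(\rho)=1$, and some fixed neighborhood of $\rho$ contains exactly one eigenvalue of $\mathbf L$, counted with multiplicity, for all large $n$.

Class-wise means and variances of the corresponding eigenvector are studied in [1]. We need their dependence on the weight of the node.

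**Proposition 3 (Noise profile).** *Suppose that a normalization isolates $\ell_k$ at $\rho$. Let $g=g_\rho$, and let $u$ be the unique solution of $u=g^2(q^2+Su)$. After multiplication by a suitable scalar, the corresponding vector $\boldsymbol\xi$ satisfies*
$$\frac{\sqrt n\,\xi_i}{q_i\,g(q_i)}=\sigma^k_{\kappa_i}+\varepsilon_i,$$
*where, for every $\phi\in C(\Omega)$ and every class $a$,*
$$\frac1n\sum_{i:\kappa_i=a}\phi(q_i)\varepsilon_i\to0,\qquad\frac1n\sum_{i=1}^n\phi(q_i)\varepsilon_i^2\to\langle\phi\,\mathcal V\rangle,\qquad\mathcal V=\frac{Su}{q^2}.$$

So $\mathcal V(q)$ is the variance with which the eigenvector estimates the contrast at nodes of weight $q$.

### 3.4. Application 2: Quadratics suffice at every signal level

One might expect other normalizations to be useful for favoring nodes in some range of degrees. They are not.

**Theorem 5.** *Let $\ell_k$ be distinct from the other $\ell_j$. Suppose that a normalization isolates it with noise profile $\mathcal V$. Then there is a polynomial $\tilde w$ of degree at most two, positive on $[0,1]$, such that $(\tilde w,0,0)$ isolates $\ell_k$ with a noise profile satisfying*
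$$\tilde{\mathcal V}(q)\le\mathcal V(q)\qquad\text{for all }q\in\Omega .$$

Unlike $w_\star$, the polynomial $\tilde w$ depends on $\ell_k$ and on the profile to be matched.

## 4. Concluding Remarks

In the dense DCSBM, the search for a degree normalization can be restricted to quadratic polynomials. The best one is obtained by maximizing a scalar function of the observed degrees, and it needs less than $26\%$ more signal than the Kesten–Stigum threshold. If all weights are at most $\frac12$, the excess is below $3.3\%$. The remaining gap is positive for every heterogeneous $\mu$, and no degree normalization closes it.

Our statements are asymptotic, with $\mu$ fixed and supported away from $0$ and $1$. We have not studied finite-size behavior. The closed form (1) relies on the fact that the Bernoulli variance $qq'-q^2q'^2$ has a single positive direction. It would be interesting to know which other variance profiles admit a bounded price.

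## 5. Proofs

### Preliminaries

We use two known results. Let $\mathbf Y$ be real symmetric of size $n$, with centered entries that are independent up to symmetry and bounded by $C/\sqrt n$.

**(F1)** (Global isotropic law, [18, Theorem 2.1].) Let $\boldsymbol\Delta$ be a bounded deterministic real diagonal matrix and $z\in\mathbb C^+$. Let $(m_i)$ solve $1/m_i=z+\Delta_{ii}-\sum_j\mathbb E[Y_{ij}^2]m_j$ with $\Im m_i<0$. Then $\mathbf x^{\sf T}[(z+\boldsymbol\Delta-\mathbf Y)^{-1}-\mathcal D(m_i)]\mathbf y\to0$ for bounded deterministic $\mathbf x,\mathbf y$.

**(F2)** For any positive numbers $m_i$, $\|\mathbf Y\|\le\max_i\big(1/m_i+\sum_j\mathbb E[Y_{ij}^2]m_j\big)+o(1)$. This is the bound $\|\mathbf Y\|\le\|\mathbf Y_{\rm free}\|+o(1)$ of [19], combined with Lehner's formula $\|\mathbf Y_{\rm free}\|=\inf_{\mathbf Z\succ0}\lambda_{\max}(\mathbf Z^{-1}+\mathbb E[\mathbf Y\mathbf Z\mathbf Y])$ [20] at $\mathbf Z=\mathcal D(m_i)$.

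We also use Ostrowski's theorem: a congruence by an invertible $\mathbf C$ multiplies each ordered eigenvalue of a symmetric matrix by a factor between the extreme eigenvalues of $\mathbf C^{\sf T}\mathbf C$.

### 5.1. The deterministic equation

Call a nowhere vanishing $g\in C(\Omega)$, real or complex, *stable* if $|g|^2Su<u$ on $\Omega$ for some continuous $u>0$. Then $|g|^2S$ is a strict contraction for the norm $\|\cdot/u\|_\infty$, so $I-|g|^2S$ has a positivity preserving inverse. The role of this operator is classical [15].

**Lemma 1.** *The map $z\mapsto g_z\in C(\Omega)$ extends analytically across $\mathbb R\setminus\mathcal S$, where it is real. It is stable for all $z\in\mathbb C^+\cup(\mathbb R\setminus\mathcal S)$. For $\rho>\max\mathcal S$, $g_\rho$ is positive and strictly decreasing in $\rho$.*

*Proof.* For $z\in\mathbb C^+$, the imaginary part of (2) shows that $u=-\Im g_z$ satisfies $u=|g_z|^2(w\Im z+Su)$. So $g_z$ is stable.

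For each $q$, $Sg_z(q)$ is the Stieltjes transform of a positive measure carried by $\mathcal S$. Hence $p_z=v+zw-Sg_z$ is analytic off $\mathcal S$, and it is real with $\partial_zp_z\ge w$ on $\mathbb R\setminus\mathcal S$.

Suppose that $p_\rho(q_0)=0$ for some real $\rho\notin\mathcal S$ and $q_0\in\Omega$. Take an open interval $U\ni\rho$ disjoint from $\mathcal S$. For all $q\in\Omega$ near $q_0$, the function $z\mapsto p_z(q)$ has a zero in $U$, so $\pi_q(U)>0$. These $q$ have positive $\mu$-measure, which contradicts the definition of $\mathcal S$.

Thus $g_z=1/p_z$ extends. At real points, $u=-\partial_zg_z$ is positive and satisfies $u=g_z^2(w+Su)$, which gives stability and monotonicity. Positivity follows by continuity from $\rho=+\infty$. ∎

The next lemma is the source of formula (1).

**Lemma 2.** *If $g$ is stable, there is $t\in[q_-,q_+]$ such that*
$$\big\langle|g|^2q^2(1-tq)^2\big\rangle<1-t^2.\tag{5}$$
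*Consequently $|\langle q^2g\rangle|^2<F(t)\le\tau_\star^{-2}$.*

*Proof.* Take $u$ as in the definition, and let $a=\langle qu\rangle$ and $t=\langle q^2u\rangle/a$. Then $Su=aq(1-tq)$ and $\langle uSu\rangle=a^2(1-t^2)$. Multiplying $|g|^2Su<u$ by $Su$ and integrating gives (5). The consequence follows from
$$|\langle q^2g\rangle|^2\le\big\langle|g|^2q^2(1-tq)^2\big\rangle\,\big\langle q^2(1-tq)^{-2}\big\rangle.\qquad∎\tag{6}$$

We will construct normalizations by choosing $g$ first.

**Lemma 3.** *Let $g>0$ be continuous, with $g^2Su\le u$ for some continuous $u>0$. Take $w=1/g+Sg$ and $v=0$. Then $\max\mathcal S\le1$ and $g_\rho\uparrow g$ as $\rho\downarrow1$. If $g$ is stable, then $\max\mathcal S<1$.*

*Proof.* At infinity, $g_z=\sum_{j\ge0}f_jz^{-2j-1}$, where $w(q)f_j(q)\ge0$ is the moment of order $2j$ of $\pi_q$. By (2), $wf_0=1$ and $wf_{j+1}=\sum_{i\le j}f_iSf_{j-i}$. The partial sums $\Sigma_N$ at a point $\rho>0$ therefore satisfy $\rho w\Sigma_{N+1}\le1+\Sigma_NS\Sigma_N$.

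Suppose that a continuous $f>0$ satisfies $1/f+Sf\le\rho w$. By induction, $\Sigma_N\le f$ for all $N$, and hence $\max\mathcal S\le\rho$.

Taking $f=g$ and $\rho=1$, we get $\max\mathcal S\le1$ and $\bar g\equiv\lim_{\rho\downarrow1}g_\rho\le g$. Both $g$ and $\bar g$ solve $1/f+Sf=w$, so $\bar g$ is continuous and $h=g-\bar g\ge0$ satisfies $h=g\bar gSh$. If $h\not\equiv0$, then $Sh>0$ and
$$\langle hu/g^2\rangle=\langle(\bar g/g)\,uSh\rangle<\langle uSh\rangle=\langle hSu\rangle\le\langle hu/g^2\rangle,$$
which is absurd. So $\bar g=g$.

Finally, if $g^2Su<u$, then $f=g+\eta u$ satisfies $1/f+Sf=w-\eta(u/g^2-Su)+O(\eta^2)$. For small $\eta>0$, this is at most $\rho w$ for some $\rho<1$. ∎

### 5.2. Random equivalent and proof of Proposition 1

We condition on weights and classes. Let $\mathbf X=(\mathbf A-\mathbb E\mathbf A)/\sqrt n$, which has bounded norm by (F2), and let $\mathbf e_k=\mathbf x_k[q]$. We have $\mathbf M=\mathbf M_0+\mathbf p\mathbf 1^{\sf T}+\mathbf 1\mathbf p^{\sf T}$ with $\mathbf p=\mathbf M\mathbf c-\frac12(\mathbf c^{\sf T}\mathbf M\mathbf c)\mathbf 1$. Setting $\mathbf e=\mathbf e_0+n^{-1}(q_ip_{\kappa_i})_i=\mathbf e_0+o(1)$, we obtain
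$$\mathbf B_0=\mathbf H+\sqrt n\,\mathbf e\mathbf e^{\sf T},\qquad\mathbf H=\tilde{\mathbf X}+\sum_{k\ge1}\ell_k\mathbf e_k\mathbf e_k^{\sf T},\qquad\tilde{\mathbf X}=\mathbf X+O(n^{-1/2}).\tag{7}$$

Let $\mathbf G_z=(\hat{\mathbf V}+z\hat{\mathbf W}-\tilde{\mathbf X})^{-1}$. We claim that, for $0\le j,k<K$ and $z\in\mathbb C^+$,
$$\mathbf x_j[\psi]^{\sf T}\mathbf G_z\mathbf x_k[\phi]\to\delta_{jk}\langle\psi\phi g_z\rangle.\tag{8}$$
Hats and tildes change $\mathbf G_z$ by $o(1)$, so we may apply (F1) with $\mathbf Y=\mathbf W^{-1/2}\mathbf X\mathbf W^{-1/2}$ and $\boldsymbol\Delta=\mathbf W^{-1}\mathbf V$. By the law of large numbers, $\bar m_i=w(q_i)g_z(q_i)$ solves the equation in (F1) up to a uniform $o(1)$. As $|m_i|,|\bar m_i|\le1/\Im z$,
$$\|m-\bar m\|_\infty\le(\Im z)^{-2}\big(C\|m-\bar m\|_\infty+o(1)\big).$$
The law of large numbers within each class then gives (8) for large $\Im z$. Vitali's theorem extends it to $\mathbb C^+$. By separability, it holds simultaneously for all $\phi,\psi$.

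Now $\mathbf R_z=(\hat{\mathbf V}+z\hat{\mathbf W}-\mathbf B_\theta)^{-1}$ has norm $O(1/\Im z)$. Assume first that $\theta=1$. Let $\boldsymbol\iota=\mathbf x_0[1]$ and $\mathbf P=\mathbf I-\boldsymbol\iota\mathbf e^{\sf T}/(\mathbf e^{\sf T}\boldsymbol\iota)$. We have
$$\mathbf B_1=\mathbf B_0-\frac{\mathbf B_0\boldsymbol\iota\boldsymbol\iota^{\sf T}\mathbf B_0}{\boldsymbol\iota^{\sf T}\mathbf B_0\boldsymbol\iota},\qquad\mathbf B_1\boldsymbol\iota=0,\qquad\mathbf P^{\sf T}\mathbf e=0,$$
and $\boldsymbol\iota^{\sf T}\mathbf B_0\boldsymbol\iota$ is of order $\sqrt n$. Therefore $\mathbf B_1=\mathbf P^{\sf T}\mathbf B_1\mathbf P=\mathbf P^{\sf T}\mathbf H\mathbf P+o(1)$.

Since $\Im b(z)<0$, we may set
$$\eta=\frac{\ell_k\langle q\phi g_z\rangle}{1-\ell_kb(z)},\qquad\boldsymbol\chi=\mathbf G_z(\mathbf x_k[\phi]+\eta\mathbf e_k).$$
By (8), $\ell_j\mathbf e_j^{\sf T}\boldsymbol\chi\to\delta_{jk}\eta$ for $j\ge1$. Hence
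$$(\hat{\mathbf V}+z\hat{\mathbf W}-\mathbf H)\boldsymbol\chi=\mathbf x_k[\phi]+o(1).$$
By (8) with $j=0$, we get $\mathbf e^{\sf T}\boldsymbol\chi\to0$ and, from the last display, $\boldsymbol\iota^{\sf T}\mathbf H\boldsymbol\chi\to0$. Thus $\mathbf B_1\boldsymbol\chi=\mathbf H\boldsymbol\chi+o(1)$. It follows that $\mathbf R_z\mathbf x_k[\phi]=\boldsymbol\chi+o(1)$, and (8) gives (3).

For $\theta\ne1$, $\mathbf B_\theta=\mathbf B_1+(1-\theta)\sqrt n\,\hat{\mathbf e}\hat{\mathbf e}^{\sf T}$, with $\hat{\mathbf e}=n^{-1/2}(\hat q_i)_i=\mathbf e_0+o(1)$. The new resolvent differs from the previous one, $\mathbf R_z$, by
$$\frac{\mathbf R_z\hat{\mathbf e}\hat{\mathbf e}^{\sf T}\mathbf R_z}{((1-\theta)\sqrt n)^{-1}-\hat{\mathbf e}^{\sf T}\mathbf R_z\hat{\mathbf e}}.$$
The imaginary part of the denominator is bounded away from zero because $\mathbf B_1$ is bounded. Also $\hat{\mathbf e}^{\sf T}\mathbf R_z\mathbf x_k[\phi]\to0$. So (3) is unchanged. ∎

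### 5.3. Isolated eigenvalues and the optimal normalization

*Proof of Theorem 1.* By Lemmas 1 and 2, $|b(z)|<1/\tau_\star$ on $\mathbb C^+\cup(\mathbb R\setminus\mathcal S)$. This gives $\tau(w,v)\ge\tau_\star$.

By (5), $\langle|g_z|^2\rangle$ is bounded uniformly in $z$. If $|\ell_k|<\tau_\star$, the right-hand side of (3), with $j=k$ and $\psi=\phi$, is therefore bounded on $\mathbb C^+$. It is the limit of the Stieltjes transforms of our measures. Their masses tend to $\langle\phi^2/w\rangle$, and the limit behaves as $\langle\phi^2/w\rangle/z$ at infinity. So the measures converge weakly, and by Stieltjes inversion the limit has bounded density. The distribution functions then converge uniformly, so the largest atom tends to zero. ∎

*Proof of Proposition 2.* The first claim is clear from (7). Apply (F2) to $\mathbf Y=\mathbf W^{-1/2}\mathbf X\mathbf W^{-1/2}$ with $m_i=w(q_i)g_{\rho'}(q_i)$, where $\max\mathcal S<\rho'<\rho$. By (2), $\|\mathbf Y\|\le\rho'+o(1)$. Thus $\mathbf G_\rho$ and $-\mathbf G_{-\rho}$ are positive definite for large $n$, and Vitali's theorem extends (8) to $z=\pm\rho$.

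Let $\mathbf U=[\mathbf e,\mathbf e_1,\dots,\mathbf e_{K-1}]$ and $\boldsymbol\Lambda=\mathcal D(\sqrt n,\ell_1,\dots,\ell_{K-1})$. By (7) and Sylvester's law of inertia, the number of eigenvalues of $\mathbf L$ above $\rho$ equals the number of eigenvalues of $\mathbf G_\rho^{1/2}\mathbf U\boldsymbol\Lambda\mathbf U^{\sf T}\mathbf G_\rho^{1/2}$ above $1$. The nonzero eigenvalues of this matrix are those of $\boldsymbol\Gamma^{1/2}\boldsymbol\Lambda\boldsymbol\Gamma^{1/2}$, where $\boldsymbol\Gamma=\mathbf U^{\sf T}\mathbf G_\rho\mathbf U\to b(\rho)\mathbf I$. Ostrowski's theorem gives the count. The count below $-\rho$ follows in the same way from $-\mathbf U^{\sf T}\mathbf G_{-\rho}\mathbf U\to b(\rho)\mathbf I$. ∎

*Proof of Theorem 2.* We have $F'(t)=2\langle q^2(q-t)(1-tq)^{-3}\rangle$. So maximizers exist, lie in $[q_-,q_+]$, and satisfy
$$\big\langle q^2(q-t)(1-tq)^{-3}\big\rangle=0.\tag{9}$$
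Set
$$g_\star=\frac{\tau_\star(1-t^2)}{(1-tq)^2},\qquad u=g_\star^2\,q(1-tq).$$
Then $\langle q^2g_\star\rangle=1/\tau_\star$ and $w_\star=1/g_\star+Sg_\star$, which is positive on $[0,1]$.

By (9), $\langle q^2u\rangle=t\langle qu\rangle$. Moreover $\langle qu\rangle-t\langle q^2u\rangle=\tau_\star^2(1-t^2)F(t)=1-t^2$. Hence $\langle qu\rangle=1$ and $Su=q(1-tq)$, that is, $g_\star^2Su=u$. Lemma 3 gives $\max\mathcal S\le1$ and $b(\rho)\to1/\tau_\star$ as $\rho\downarrow1$. Since $|b|<1/\tau_\star$ off $\mathcal S$, we conclude that $\max\mathcal S=1$ and $\tau(w_\star)=\tau_\star$.

Conversely, let $\tau(w)=\tau_\star$, and let $\rho\downarrow\max\mathcal S$. Then $g_\rho$ increases to some $\bar g$ with $\langle q^2\bar g\rangle=1/\tau_\star$. Along a subsequence, the numbers given by Lemma 2 converge to some $t$. By Fatou's lemma, $\bar g$ satisfies the non-strict form of (5). So $t$ maximizes $F$ and equality holds in (6), which forces $\bar g=g_\star$ almost everywhere. Passing to the limit in (2) gives $(\max\mathcal S)\,w=w_\star$ almost everywhere, hence on $\Omega$. ∎

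These conclusions apply to Algorithm 1. Indeed $F$ is analytic and nonconstant, so it has finitely many maximizers. Its empirical version converges locally uniformly and is maximized between the extreme $\hat q_i$. Every subsequence thus has a further subsequence along which $\hat w$ converges to one of the finitely many polynomials (4). The arguments above apply along each such subsequence.

### 5.4. Proof of Theorem 3

Write $\Lambda=\|T\|$ and $\Phi=\max F$, so that $\tau_\star^2/\tau_{\rm KS}^2=\Lambda/\Phi$.

*The bounds $\Phi\le\Lambda\le\Phi/(1-q_+^4)$.* Let $t$ be a maximizer, and set
$$f(q)=\frac{\sqrt{1-t^2}\,q}{1-tq},\qquad\beta(q)=\frac{q-t}{1-tq}.$$
A direct computation gives $T(q,q')=f(q)f(q')/(1-\beta(q)\beta(q'))$ and $\langle f^2\rangle=\Phi$. Let $Q$ have law $f^2\mu/\Phi$. Then
$$Tf(q)=\Phi f(q)\;\mathbb E\frac1{1-\beta(q)\beta(Q)}.$$
By (9), $\mathbb E\beta(Q)=0$, and $|\beta|\le q_+$ on $\Omega$.

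By Jensen's inequality, the expectation is at least $1$. It is larger than $1$ for every $q\ne t$ unless $\mu$ is a Dirac mass. Thus $\Lambda\ge\langle fTf\rangle/\Phi\ge\Phi$, strictly unless $\mu$ is a Dirac mass. For $\mu=\delta_q$, both numbers equal $q^2/(1-q^2)$.

Bounding $(1-y)^{-1}$ by its chord on $[-q_+^2,q_+^2]$ shows that the expectation is at most $(1-q_+^4)^{-1}$. Schur's test gives $\Lambda\le\Phi/(1-q_+^4)$.

*The bound $\Lambda<\frac\pi2\Phi$.* Put $q=\tanh x$ and $k=\operatorname{sech}$. Let $\nu$ be the image of $\frac{q^2}{1-q^2}\mu(dq)$ in the variable $x$. Since $T(q,q')=\sinh x\,\sinh x'\,k(x-x')$, $\Lambda$ is the norm of the kernel $k(x-x')$ on $L^2(\nu)$. Similarly,
$$F(\tanh s)=\int k(x-s)^2\,\nu(dx)\le\Phi\qquad(s\in\mathbb R).$$
For $y\ne y'$, the subtraction formula for $\tanh$ gives
$$k(x-y)\,k(x-y')=\frac1{\sinh(y'-y)}\int_y^{y'}k(x-s)^2\,ds .$$
Integrate this identity in $x$, once against $\nu$ and once against Lebesgue measure, for which $\int k^2=2$. We obtain
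$$\int k(x-y)k(x-y')\,\nu(dx)\le\Phi\,\frac{y'-y}{\sinh(y'-y)}=\frac\Phi2\,(k*k)(y-y').\tag{10}$$
By continuity, this also holds for $y=y'$.

The kernel is positive and continuous, so $\Lambda$ has an eigenfunction $\varphi\ge0$ with $\int\varphi^2d\nu=1$. Let $\varsigma=\varphi\nu$. Then
$$\Lambda=\iint k(y-y')\,\varsigma(dy)\varsigma(dy'),\qquad\Lambda^2=\int(k*\varsigma)^2\,d\nu.$$
The Fourier transform $\hat k(\omega)=\pi\operatorname{sech}(\pi\omega/2)$ lies in $(0,\pi)$ for $\omega\neq0$. As $\varsigma\ge0$, (10) yields
$$\Lambda^2\le\frac\Phi2\int\hat k^2\,|\hat\varsigma|^2\,\frac{d\omega}{2\pi}<\frac{\pi\Phi}2\int\hat k\,|\hat\varsigma|^2\,\frac{d\omega}{2\pi}=\frac\pi2\,\Phi\Lambda .$$

*Sharpness.* For the uniform law on $[\epsilon,1-\epsilon]$, $\nu(dx)=(1-2\epsilon)^{-1}\tanh^2x\,dx$ on an interval increasing to $(0,\infty)$. Hence $\Phi\le2/(1-2\epsilon)$. Testing on the constant function gives $\liminf\Lambda\ge\int k=\pi$. Together with $\Lambda<\frac\pi2\Phi$, this forces $\Phi\to2$ and $\Lambda\to\pi$. ∎

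### 5.5. Proof of Theorem 4

Below, $c$ and $C$ denote absolute positive constants.

*Powers.* Write $\mu=Zq^{-3}dq$ and $q=e^x$. The variable $x$ ranges over an interval $[x_-,x_+]$ of length $N=\log\frac1{2\epsilon}\ge1$, and $q^2\mu=Z\,dx$. In particular $\tau_\star^{-2}\ge F(0)=ZN$.

Fix $\alpha$ and $\rho>\max\mathcal S$, and put $g=g_\rho$ and $G=\sqrt Z\,g$. By (5), $\int G^2dx\le2$. Since $b(\rho)=\sqrt Z\int G\,dx$, it suffices to prove that $\int G\,dx\le C$.

Call an interval $J$ *good* if its length is at most $17$, or if $|(\log G)'|\ge\frac18$ on $J$. On a good interval,
$$\Big(\int_JG\Big)^2\le17\int_JG^2 .$$
The first case is the Cauchy–Schwarz inequality. In the second case, say with $G$ decreasing, write the left side as $2\int_JG(x)\int_{J\cap[x,\infty)}G$ and bound the inner integral by $8G(x)$.

Let $y=\rho q^{2\alpha}$ and $h=Sg=aq(1-rq)$, where $a=\langle qg\rangle$ and $0<r\le\frac12$. Let $\omega=rq/(1-rq)$. This function is increasing, at most $\frac13$, and satisfies $\omega(x-1)\le\omega(x)/2$. With $\psi=\log(y/h)>0$, we have
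$$g=\frac1{h(e^\psi-1)}=\frac1{y(1-e^{-\psi})},\qquad(\log h)'=1-\omega,\qquad\psi'=2\alpha-1+\omega .$$
Thus $\psi$ is convex. Let $x_0$ be its minimizer on $[x_-,x_+]$. For $x>x_0$, we have $(\log g)'\le-\frac23$, so $[x_0,x_+]$ is good. We may therefore assume that $x_0>x_-$. For $x<x_0$,
$$(\log g)'=-2\alpha+\frac{|\psi'|}{e^\psi-1}.$$
There are three cases.

- If $\alpha\le-\frac18$, then $[x_-,x_0]$ is good.
- If $\alpha\ge\frac18$, put $\delta=1-2\alpha\ge\omega(x_0)>0$. For $x\le x_0-1$ we have $\delta/2\le|\psi'|\le\delta$. For $x\le x_0-17$, it follows that $\psi\ge8\delta$ and $(\log g)'\le-\frac14+\frac18$. So $[x_-,x_0]$ is covered by two good intervals.
- If $|\alpha|<\frac18$, then $\psi'\le-\frac5{12}$ everywhere, so $g\le C/\min y$ for $x\le x_+-1$. Evaluating $y>h$ at $q=\frac12$ and using $g\ge1/y$, we get
$$\max y\ge\tfrac38a\ge\tfrac38\,\frac{\langle q\rangle}{\max y},\qquad\langle q\rangle=2Z(e^N-1).$$
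Hence $\min y\ge e^{-N/4}\max y\ge c\sqrt Z\,e^{N/4}$, and $\int G\le\sqrt2+CNe^{-N/4}$.

In all cases $\int G\le C$, which proves the first claim.

*Affine functions.* Let $r_1>r_2>r_3$ be the atoms and $p_1,p_2,p_3$ their masses. We have $\tau_\star^{-2}\ge F(r_2)\ge c\,\epsilon^{-1/3}$, so it suffices to prove that $|b(\rho)|\le C$. Changing the signs of $v$, $\rho$ and $g_\rho$ if necessary, we may assume that $\rho>\max\mathcal S$. Put $g_i=g_\rho(r_i)>0$, $b=b(\rho)$ and $S_{ij}=r_ir_j(1-r_ir_j)$.

Stability gives $g_i^2S_{ij}p_ju(r_j)\le u(r_i)$. Multiplying by the same inequality with $i$ and $j$ exchanged, we get
$$\sqrt{p_ip_j}\,g_ig_jS_{ij}\le1 .$$
The choices $(1,1)$, $(3,3)$ and $(2,3)$ give $p_1g_1\le C$, $g_3\le C$ and $\sqrt{p_2}\,g_2\le C/g_3$. In particular $b\le C+X$, where $X=p_2g_2$.

Since $v+\rho w$ is affine, (2) shows that $1/g_\rho$ is a quadratic polynomial with leading coefficient $b$. It is positive at $r_1$, and $r_1-r_2=\epsilon$. Newton's interpolation formula therefore gives $1/g_3\le1/(\epsilon g_2)+b$. Combining these bounds and using $p_2^{3/2}=\epsilon$, we obtain
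$$X\le C\big(X^{-1}+\sqrt{p_2}\,(1+X)\big).$$
For small $\epsilon$ this implies $X\le C$, and hence $b\le C$. ∎

### 5.6. Informative eigenvectors

*Proof of Proposition 3.* By Lemma 1, $g$ is stable, so $u$ is well defined and positive. We have $(g^{-2}-S)u=q^2$ and $(g^{-2}-S)(-\partial_zg_z)=w$ at $z=\rho$. By symmetry of $S$, $-b'(\rho)=\langle wu\rangle$.

Near $\rho$, the only singularity of the right-hand side of (3) is thus a pole at $\rho$, with residue $\delta_{jk}\langle q\psi g\rangle\langle q\phi g\rangle/\langle wu\rangle$. The signed measures whose Stieltjes transforms appear on the left have bounded variation, so they converge vaguely. Hence the isolated eigenvalue $\lambda$ tends to $\rho$, and
$$\frac{(\mathbf x_j[\psi]^{\sf T}\boldsymbol\xi)(\mathbf x_k[\phi]^{\sf T}\boldsymbol\xi)}{\boldsymbol\xi^{\sf T}\hat{\mathbf W}\boldsymbol\xi}\to\delta_{jk}\frac{\langle q\psi g\rangle\langle q\phi g\rangle}{\langle wu\rangle}.\tag{11}$$
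Scale $\boldsymbol\xi$ so that $\mathbf x_k[qg]^{\sf T}\boldsymbol\xi=\langle q^2g^2\rangle$. Then (11) gives $\boldsymbol\xi^{\sf T}\hat{\mathbf W}\boldsymbol\xi\to\langle wu\rangle$ and $\mathbf x_j[\psi]^{\sf T}\boldsymbol\xi\to\delta_{jk}\langle q\psi g\rangle$ for all $j\ge0$. The $\boldsymbol\sigma^j$ span $\mathbb R^K$, so this is the statement on means.

For second moments, we view $\boldsymbol\xi$ as an eigenvector for another normalization. Let $\phi>0$, and consider $(\phi,v+\rho w,\theta)$ with the diagonal matrices $\mathcal D(\phi(q_i))$ and $\hat{\mathbf V}+\lambda\hat{\mathbf W}$. Its matrix is congruent to $\mathbf L-\lambda\mathbf I$. By Ostrowski's theorem, it has $0$ as a simple isolated eigenvalue, with the same vector $\boldsymbol\xi$.

Since $g$ is stable, the implicit function theorem in $C(\Omega)$ solves the new equation (2) analytically near $z=0$, with value $g$ at $0$. This solution is real for real $z$, and its derivative at $0$ is $-(I-g^2S)^{-1}(g^2\phi)<0$. It therefore has negative imaginary part for small $z\in\mathbb C^+$, and by uniqueness it is the solution of (2).

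So the new normalization isolates $\ell_k$ at $0$, with the same $g$ and $u$. Applying (11) to it gives $\sum_i\phi(q_i)\xi_i^2\to\langle\phi u\rangle$. This extends to all $\phi$ by linearity. Expanding $\varepsilon_i^2$ yields the profile $u/(qg)^2-1=Su/q^2$. ∎

*Proof of Theorem 5.* Let $g$ and $u$ be as in Proposition 3. Write $h=Su=aq(1-tq)$, with $a>0$ and $t\in[q_-,q_+]$. For $r\in[q_-,q_+]$ and real $f\in C(\Omega)$, define
$$C_r(f)=\frac{S\big(f^2(q^2+h)\big)(r)}{h(r)}=\frac{\big\langle f^2(q^2+h)\,q(1-rq)\big\rangle}{a(1-tr)}.$$
Since $u=g^2(q^2+h)$, we have $C_r(g)=1$ for every $r$. By the Cauchy–Schwarz inequality, the minimum of $C_r$ under the constraint $|\langle q^2f\rangle|=1/|\ell_k|$ is attained at
$$f_r=\frac{\zeta_r}{\big(q+a(1-tq)\big)(1-rq)},$$
where $\zeta_r>0$ is fixed by the constraint. As $g$ satisfies the constraint, $C_r(f_r)\le1$.

Let $u_r=f_r^2(q^2+h)$ and $t_r=\langle q^2u_r\rangle/\langle qu_r\rangle$. The function $s\mapsto C_s(f_r)$ is a positive multiple of $(1-t_rs)/(1-ts)$. It is nonincreasing if $t_r\ge t$ and nondecreasing if $t_r\le t$.

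Choose $r=q_-$ if $t_{q_-}\ge t$, and otherwise $r=q_+$ if $t_{q_+}\le t$. If neither holds, choose by continuity $r$ with $t_r=t$. In each case $C_s(f_r)\le C_r(f_r)\le1$ for all $s\in[q_-,q_+]$, that is, $Su_r\le h$.

With $f=f_r$, we thus have $u_r\ge f^2(q^2+Su_r)$. So $f$ is stable, and $\tilde u=(I-f^2S)^{-1}(f^2q^2)\le u_r$. The function $\tilde w=1/f+Sf$ is a polynomial of degree at most two, positive on $[0,1]$. By Lemma 3, its bulk lies in $(-1,1)$, and its solution of (2) at $\pm1$ is $\pm f$.

By Proposition 2 and the strict monotonicity of $b$, the normalization $(\tilde w,0,0)$ isolates $\ell_k$ at $\operatorname{sign}\ell_k$. Its profile is $S\tilde u/q^2\le h/q^2=\mathcal V$. ∎

## Appendix A. Proof of Corollary 1

Here $\ell_1=\ell$. The first part follows from Theorems 2 and 3, Proposition 2 and (11), since $g_\rho$ has constant sign beyond the bulk.

The second part is a standard second moment argument, in the manner of [21]; see [14] for Gaussian noise. Condition on the weights. Let $\mathcal L_{\mathbf s}$ be the likelihood ratio of the graph with labels $\mathbf s$ with respect to the model $\ell=0$, whose expectation we denote by $\mathbb E_0$.

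Let $\mathbf T=n^{-1}(T(q_i,q_j))_{i,j}$. This matrix is positive semidefinite with bounded trace. Its nonzero eigenvalues are those of the Hankel matrix $(n^{-1}\sum_iq_i^{j+k})_{j,k\ge1}$, which converges in Hilbert–Schmidt norm to $(\langle q^{j+k}\rangle)_{j,k\ge1}$. Hence $\|\mathbf T\|\to\tau_{\rm KS}^{-2}$.

For independent label vectors $\mathbf s,\mathbf s'$, put $y_i=s_is_i'$. Then
$$\mathbb E_0[\mathcal L_{\mathbf s}\mathcal L_{\mathbf s'}]=\prod_{i<j}(1+\ell^2\mathbf T_{ij}y_iy_j)\le e^{\ell^2\mathbf y^{\sf T}\mathbf T\mathbf y/2}.$$
Fix $\ell^2<\eta<\tau_{\rm KS}^2$. Gaussian linearization and $\cosh x\le e^{x^2/2}$ give
$$\mathbb E\,e^{\eta\,\mathbf y^{\sf T}\mathbf T\mathbf y/2}\le\det(\mathbf I-\eta\mathbf T)^{-1/2}=O(1).$$
The averaged likelihood ratio thus has bounded second moment, which excludes tests with vanishing errors. Finally, by the Cauchy–Schwarz inequality,
$$\Big[\mathbb E\Big(\frac{\hat{\mathbf s}^{\sf T}\mathbf s}n\Big)^2\Big]^2\le\mathbb E_0\Big\|\mathbb E_{\mathbf s}\Big[\mathcal L_{\mathbf s}\frac{\mathbf s\mathbf s^{\sf T}}n\Big]\Big\|_F^2\le\mathbb E\Big[\Big(\frac1n\sum_iy_i\Big)^2e^{\ell^2\mathbf y^{\sf T}\mathbf T\mathbf y/2}\Big].$$
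The right-hand side tends to zero by Hölder's inequality. ∎
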